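\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The spectrum of convergence rates of Levenberg-Marquardt methods with inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which rates of convergence the Levenberg-Marquardt method with feasible inexact projections can exhibit on a given constrained nonlinear system. For a compact convex feasible set and a Jacobian of constant rank, we prove that the attainable linear rates are exactly the eigenvalues of an explicit conic eigenvalue problem, in which the forcing parameter does not appear. Here the projection tolerance may be anything of smaller order than the length of the step, rather than a small multiple of its square. Under transversality, such tolerances already give local linear convergence, within the classical bound for exact alternating projections. Finally, we determine which sets of rates occur under transversality. One equation always gives an interval, whereas two linear equations in five unknowns can give any compact subset of $(0,1)$, for instance a Cantor set.
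\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the constrained system
\begin{equation}\label{eq:prob}
F(x)=0,\qquad x\in C,
\end{equation}
in which $C\subset\R^n$ is closed and convex, and $F$ is a $C^1$ map from an open neighborhood of $C$ into $\R^m$. We write $C^*$ for the set of its solutions and suppose that $C^*\neq\emptyset$.

At a point $x$ with $F(x)\ne0$, the Levenberg-Marquardt step is
\begin{equation}\label{eq:step}
d(x):=-\bigl(F'(x)^TF'(x)+\|F(x)\|^2I\bigr)^{-1}F'(x)^TF(x),
\end{equation}
and we put $d(x):=0$ if $F(x)=0$. With $d_k:=d(x_k)$, the projected method of \cite{KYF} takes $x_{k+1}=P_C(x_k+d_k)$. As the projection may be costly, Gon\c calves, Gon\c calves and Oliveira \cite{GGO} introduced a variant, called LMM-IP, which accepts any $x_{k+1}\in C$ such that
\begin{equation}\label{eq:ip}
\ip{x_k+d_k-x_{k+1}}{y-x_{k+1}}\le\varepsilon_k,\qquad\forall y\in C.
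\end{equation}
Their tolerance, which we call the \emph{standard rule}, is
\begin{equation}\label{eq:standard}
\varepsilon_k=\theta_k^2\|d_k\|^2 .
\end{equation}
They proved local linear convergence for small $\theta_k$, and superlinear convergence for $\theta_k\to0$, under an error bound which forces every nearby zero of $F$ to be feasible.

In that analysis the rate is governed by the inexactness, and the same is true of related work. For inexact alternating projections, the rate bounds in \cite[Theorem~6.1]{LLM} and \cite{KT,Luke} deteriorate as the error parameter grows, and are lost beyond a threshold. In \cite{DL}, the bound for the exact method is recovered as the relative error tends to zero. R-linear convergence of projected Levenberg-Marquardt methods under a pair of weaker error bounds was proved in \cite{B14,B17}, and convergence of alternating projections with the test \eqref{eq:ip} and quadratic tolerances was proved in \cite{DFP}. The rates in these papers are upper estimates. For exact projections onto manifolds, sharp rates are known in terms of principal angles \cite{FG,LM}.

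An experiment in \cite[Table~4]{GGO} hints at a different picture. One problem is solved there with $\theta_k=0$ and with $\theta_k=0.9$, and in both runs each of the last two iterations multiplies the residual by about $0.004$. This leads us to the following question. \emph{As the tolerances and the points accepted by \eqref{eq:ip} vary, which numbers occur as the rate of convergence to a given solution $x_*$?}

The goal of this article is to answer it. Let $T$ and $N$ be the tangent and normal cones of $C$ at $x_*$, let $P$ be the orthogonal projector onto $\ker F'(x_*)$, and define
\begin{equation}\label{eq:spec}
\Lambda(x_*):=\{\lambda\in(0,1)\,:\,Ph-\lambda h\in N\ \text{ for some } h\in T\setminus\{0\}\}.
\end{equation}
We assume that $F'$ has constant rank near $x_*$, and we allow all tolerances $\varepsilon_k=o(\|d_k\|)$. This covers \eqref{eq:standard} with any bounded $\{\theta_k\}$, and it does not force the relative error of the projections to vanish. We show that every linear rate belongs to $\Lambda(x_*)$ and that, for bounded $C$, every element of $\Lambda(x_*)$ is a rate. In particular, no choice of inexact projections, however irregular, produces a rate in a gap of $\Lambda(x_*)$.

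We then prove that transversality rules out sublinear convergence, and that for convex bodies it is also necessary for this. Under transversality, $\Lambda(x_*)\subset(0,c^2]$, where $c^2<1$ is the bound of \cite{LLM} for one cycle of \emph{exact} alternating projections. We also obtain a local convergence theorem which allows \eqref{eq:standard} with $\theta_k\le1$, plus a term of first order in $\|d_k\|$. Lastly, we show that $E\subset(0,1)$ is the set of rates of some transversal problem if and only if $E\cup\{0\}$ is compact. All such sets arise with a linear map $F:\R^5\to\R^2$ and the standard rule.

The first of these results is a Perron-type theorem. Its closest relative that we know of is due to Obaya and Pituk \cite{OP}: if a nonvanishing solution of $x_{k+1}=A_kx_k$, with $A_k\to A$, stays in an order cone, then its growth rate is an eigenvalue of $A$ with an eigenvector in that cone. In our case the limiting dynamics is multivalued and the cones may contain lines. The set \eqref{eq:spec} consists of eigenvalues of a convex process, a notion studied by separation arguments in \cite{AFO,Lei}.

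\medskip
\noindent{\bf Outline of the paper:} Section~\ref{sec:method} states the method, and Subsection~\ref{sec:rates} identifies its attainable rates. Convergence under transversality is the subject of Section~\ref{sec:trans}. Section~\ref{sec:structure} describes the possible shapes of $\Lambda(x_*)$. Two examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:final} contains some closing comments.

\medskip
\noindent{\bf Notation:} We use the Euclidean inner product and norm, and $B(x,r)$ is a closed ball. For a closed convex set $S$, we write $P_S$ for the projection onto $S$ and $\ri S$ for its relative interior. The pseudoinverse of a matrix $J$ is $J^\dagger$. Given $x_*\in C^*$, we set $L:=\ker F'(x_*)$ and $V:=\operatorname{span}(C-x_*)$. The orthogonal projectors onto $L$, $L^\perp$ and $V$ are $P$, $Q$ and $\Pi$, respectively. The normal cone is $N:=\{\nu:\ip{\nu}{y-x_*}\le0,\ \forall y\in C\}$, and the tangent cone $T$ is its polar. Note that $C-x_*\subset T\subset V$ and $N\cap(-N)=V^\perp$. Finally,
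\[
c=c(x_*):=\max\{\|Q\nu\|\,:\,\nu\in N,\ \|\nu\|\le1\}.
\]

\section{The method and its spectrum}\label{sec:method}

This section determines the linear rates that the LMM-IP can attain. We start by stating the method of \cite{GGO} with the choice of tolerance left open.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf LMM-IP}
\begin{description}
\item[Step 0.] Choose $x_0\in C$ and put $k=0$.
\item[Step 1.] Stop if $F(x_k)=0$. Otherwise, compute $d_k:=d(x_k)$ from \eqref{eq:step}.
\item[Step 2.] Choose $\varepsilon_k\ge0$ and any $x_{k+1}\in C$ satisfying \eqref{eq:ip}.
\item[Step 3.] Increase $k$ by one and return to Step~1.
\end{description}
\end{minipage}}

\begin{definition}
A \emph{run} is an infinite sequence $\{x_k\}$ generated by the LMM-IP. It is \emph{admissible} (at $x_*\in C^*$) if $x_k\to x_*$ and $\varepsilon_k=o(\|d_k\|)$. The \emph{rate} of a run converging to $x_*$ is
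\[
\rho:=\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\in[0,1].
\]
We call $\Lambda=\Lambda(x_*)$ the \emph{spectrum} at $x_*$, and a vector $h$ as in \eqref{eq:spec} an \emph{eigenvector}.
\end{definition}

The cases $\rho=0$, $\rho\in(0,1)$ and $\rho=1$ correspond to R-superlinear, R-linear and R-sublinear convergence. The next assumption is in force throughout the paper.

\begin{itemize}
\item[{\bf(H1)}] $x_*\in C^*$, and $F'$ has constant rank in a neighborhood of $x_*$.
\end{itemize}

It holds, for example, if $F$ is affine or $F'(x_*)$ has full rank. It allows us to compare $d(x)$ with the simpler vector
\[
a(x):=-F'(x_*)^\dagger F(x)\in L^\perp .
\]

\begin{proposition}\label{prop:step}
The following estimates hold as $x,x^+\to x_*$:
\begin{itemize}
\item[(a)] $F(x)=O(\|a(x)\|)$ and $d(x)=a(x)+o(\|a(x)\|)$;
\item[(b)] both $a(x)$ and $d(x)$ equal $-Q(x-x_*)+o(\|x-x_*\|)$;
\item[(c)] $a(x^+)=Qw+o(\|a(x)\|+\|w\|)$, where $w:=x+d(x)-x^+$;
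\item[(d)] if $F$ is affine, then $d(x)=-Q(x-x_*)+O(\|x-x_*\|^3)$.
\end{itemize}
\end{proposition}
\begin{proof}
By the rank theorem, $F$ maps a neighborhood of $x_*$ into a $C^1$ manifold whose tangent space at $0$ is the range of $F'(x_*)$. Hence the component of $F(x)$ orthogonal to this range is $o(\|F(x)\|)$. As $F'(x_*)^\dagger$ is injective on the range, $F(x)=O(\|a(x)\|)$. The singular value decomposition gives
\[
\|(J^TJ+\mu I)^{-1}J^T-J^\dagger\|\le\mu\|J^\dagger\|^3,\qquad \mu>0,
\]
and $x\mapsto F'(x)^\dagger$ is continuous near $x_*$ by {\bf(H1)}. Thus $d(x)-a(x)=o(\|F(x)\|)$, which proves (a). The same inequality proves (d), since $a(x)=-Q(x-x_*)$ for affine $F$.

The map $a$ is $C^1$, with $a(x_*)=0$ and $a'(x_*)=-Q$. This gives (b), as well as
\[
a(x^+)=a(x)-Q(d(x)-w)+o(\|d(x)-w\|).
\]
Item (c) now follows from (a) and $Qa(x)=a(x)$.
\end{proof}

Along a run, we abbreviate
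\[
e_k:=x_k-x_*,\quad a_k:=a(x_k),\quad w_k:=x_k+d_k-x_{k+1},\quad \sigma_k:=\|a_k\|+\|w_k\|.
\]

\begin{remark}\label{rem:adm}
(i) If a run converges to $x_*$, then $e_k\ne0$ for all $k$. By Proposition~\ref{prop:step}, $d_k\to0$, and $a_k,d_k\ne0$ for large $k$. In particular, the run is admissible whenever it obeys \eqref{eq:standard} with bounded $\{\theta_k\}$.

(ii) First-order tolerances are cheap to meet, by a standard estimate. Suppose that $C$ has finite diameter $D\ge\|d_k\|>0$. Apply the Frank-Wolfe method with exact line search to $\|y-x_k-d_k\|^2/2$ over $C$, starting from $y=x_k$. The initial value is $\|d_k\|^2/2$, and a step from a point that fails \eqref{eq:ip} decreases it by more than $\varepsilon_k^2/(2D^2)$. Hence $\varepsilon_k=\kappa_k\|d_k\|$ is met within $D^2/\kappa_k^2$ steps. Admissibility lets $\kappa_k$ tend to zero as slowly as we wish.
\end{remark}

We will often use the following dual description of the spectrum.

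\begin{proposition}\label{prop:dual}
A number $\lambda\in(0,1)$ belongs to $\Lambda$ if and only if there exists $\nu\in N\setminus\{0\}$ such that
\begin{equation}\label{eq:dual}
\ip{Q\nu-\lambda\nu}{\nu'}\ge0,\qquad\forall\nu'\in N.
\end{equation}
Moreover, $\Lambda$ is closed in $(0,1)$, $\Lambda\subset(0,c^2]$, and no eigenvector lies in $L$.
\end{proposition}
\begin{proof}
We have $(P-\lambda I)(\lambda I-Q)=\lambda(1-\lambda)I$. Hence $\nu=Ph-\lambda h$ if and only if $\lambda(1-\lambda)h=\lambda\nu-Q\nu$, and \eqref{eq:dual} says exactly that this vector is in $T$. Closedness follows by normalizing $\nu$. Taking $\nu'=\nu$ gives $\lambda\|\nu\|^2\le\|Q\nu\|^2\le c^2\|\nu\|^2$. An eigenvector $h\in L$ would satisfy $(1-\lambda)h\in N\cap T=\{0\}$, which is impossible.
\end{proof}

\subsection{Attainable rates of the LMM-IP}\label{sec:rates}

We prepare the main theorem with three lemmas. The first selects indices at which a run can be rescaled. It is a form of the classical existence of P\'olya peaks (see, e.g., \cite{DS}).

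\begin{lemma}\label{lem:peaks}
Let $t_k>0$ and $\rho=\limsup t_k^{1/k}\in(0,\infty)$. For every $\delta>0$, there are arbitrarily large $k$ such that
\[
t_l\le\exp(\delta|l-k|)\,\rho^{\,l-k}\,t_k,\qquad\forall l\ge0.
\]
\end{lemma}
\begin{proof}
Put $b_l:=\log t_l-l\log\rho$, so that $\limsup b_l/l=0$. There are arbitrarily large $i$ with $b_i\ge-\delta i/2$. For such an $i$, the function $l\mapsto b_l-\delta|l-i|$ tends to $-\infty$, and so has a maximizer $k$. The triangle inequality gives $b_l\le b_k+\delta|l-k|$ for all $l$, which is the desired estimate. Furthermore, $b_k+\delta k\ge b_i+\delta|k-i|+\delta k\ge\delta i/2$, so $k\to\infty$ as $i\to\infty$.
\end{proof}

The second lemma shows that, outside the spectrum, the rescaled dynamics has no nonzero bounded two-sided orbit.

\begin{lemma}\label{lem:liouville}
Let $\rho\in(0,1)\setminus\Lambda$, and let $\{g_j\}_{j\in\mathbb{Z}}$ be a bounded sequence such that
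\begin{equation}\label{eq:orbit}
g_j\in T,\qquad \nu_j:=Pg_j-\rho g_{j+1}\in N,\qquad\forall j\in\mathbb{Z}.
\end{equation}
Then $g_j=0$ for all $j$.
\end{lemma}
\begin{proof}
Consider the closed convex cone $K:=T\times N$, its dual cone $K^*:=\{\varphi:\ip{\varphi}{z}\ge0,\ \forall z\in K\}$, and the subspace $\Gamma:=\{(h,Ph-\rho h):h\in\R^n\}$. Since $\rho\notin\Lambda$, we have $K\cap\Gamma=\{0\}$. If $\ri K^*$ and $\Gamma^\perp$ were disjoint, a separating hyperplane would provide a nonzero vector in $K^{**}\cap\Gamma=K\cap\Gamma$. Hence there exists $\varphi=(p,q)\in\ri K^*\cap\Gamma^\perp$.

If $z\in K$ and $\ip{\varphi}{z}=0$, then the linear function $\ip{\cdot}{z}$ attains its minimum over $K^*$ at a relative interior point. It therefore vanishes on $K^*$, and so $-z\in K$. Now let $z_j:=(g_j,\nu_j)\in K$. As $z_j$ differs from $(0,\rho(g_j-g_{j+1}))$ by an element of $\Gamma$,
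\begin{equation}\label{eq:mono}
0\le\ip{\varphi}{z_j}=\rho\,\ip{q}{g_j-g_{j+1}} .
\end{equation}

Suppose first that $\ip{q}{g_j}$ does not depend on $j$. Then $-z_j\in K$, and hence $\nu_j\in N\cap(-N)=V^\perp$. Applying $\Pi$ in \eqref{eq:orbit} and using $T\subset V$, we get $\rho g_{j+1}=Ag_j$, where $A:=\Pi P\Pi$ is symmetric and positive semidefinite. The component of $g_j$ in the eigenspace of $A$ for an eigenvalue $\alpha\ge0$ is thus multiplied by $\alpha/\rho$ at each step. Being bounded on $\mathbb{Z}$, it vanishes unless $\alpha=\rho$. It follows that $\{g_j\}$ is constant, so $z_j\in K\cap\Gamma$ and $g_j=0$.

In general, $\ip{q}{g_j}$ is bounded and, by \eqref{eq:mono}, nonincreasing. Let $\ell_\pm$ be its limits as $j\to\pm\infty$. A subsequence of the shifts $\{g_{j+i}\}_j$, with $i\to+\infty$, converges termwise to a bounded solution $\{\tilde g_j\}$ of \eqref{eq:orbit} such that $\ip{q}{\tilde g_j}=\ell_+$ for all $j$. By the previous paragraph, $\tilde g_j=0$, so $\ell_+=0$. Likewise $\ell_-=0$. Therefore $\ip{q}{g_j}$ is constant, and the previous paragraph applies to $\{g_j\}$ itself.
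\end{proof}

The third lemma turns an eigenvector into a run. The case $\lambda=1$ will be needed in Section~\ref{sec:trans}.

\begin{lemma}\label{lem:realize}
Assume that $C$ is bounded. Let $\lambda\in(0,1]$ and $h\in T\setminus L$ satisfy $\nu:=Ph-\lambda h\in N$, and let $t_k\downarrow0$ with $t_{k+1}/t_k\to\lambda$. After finitely many terms are discarded, $x_k:=P_C(x_*+t_kh)$ is an admissible run, and $e_k=t_kh+o(t_k)$.
\end{lemma}
\begin{proof}
Since $C$ is convex and $h\in T$, we have $\dist(x_*+th,C)=o(t)$ as $t\downarrow0$. Hence $e_k=t_kh+o(t_k)$. By Proposition~\ref{prop:step}(b), $d_k=-t_kQh+o(t_k)$. As $Qh\ne0$, it follows that $d_k\neq0$, and thus $F(x_k)\ne0$, for large $k$. We also get $w_k=t_k\nu+o(t_k)$. If $D$ is the diameter of $C$, then $\nu\in N$ yields
\begin{equation}\label{eq:gap}
\ip{w_k}{y-x_{k+1}}\le D\|w_k-t_k\nu\|-t_k\ip{\nu}{e_{k+1}},\qquad\forall y\in C.
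\end{equation}
The right-hand side is $o(t_k)=o(\|d_k\|)$, and we take it as $\varepsilon_k$.
\end{proof}

We can now answer the question raised in the introduction.

\begin{theorem}\label{thm:main}
The following statements hold:
\begin{itemize}
\item[(a)] if an admissible run has rate $\rho\in(0,1)$, then $\rho\in\Lambda$;
\item[(b)] if $C$ is bounded and $\lambda\in\Lambda$, then there are admissible runs, starting arbitrarily close to $x_*$, for which $\|e_{k+1}\|/\|e_k\|\to\lambda$, and hence $\rho=\lambda$;
\item[(c)] if, in addition, $F$ is affine and $C$ coincides with $x_*+T$ near $x_*$, then for every $\theta>\lambda$ the runs in (b) can be chosen to obey \eqref{eq:standard} with $\theta_k\equiv\theta$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Lemma~\ref{lem:peaks}, with $t_k=\|e_k\|$ and $\delta=1/i$, gives indices $k_i\to\infty$ such that
\[
\|e_{k_i+j}\|\le\exp(|j|/i)\,\rho^{\,j}\|e_{k_i}\|,\qquad\forall j\ge-k_i .
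\]
By a diagonal argument, we may assume that
\[
g_j:=\lim_{i\to\infty}\frac{e_{k_i+j}}{\rho^{\,j}\|e_{k_i}\|}
\]
exists for every $j\in\mathbb{Z}$. Then $g_j\in T$ and $\|g_j\|\le1=\|g_0\|$. From Proposition~\ref{prop:step}(b) and admissibility,
\[
w_k=Pe_k-e_{k+1}+o(\|e_k\|),\qquad\varepsilon_k=o(\|e_k\|).
\]
Fix $j\in\mathbb{Z}$ and $y\in C$. Dividing \eqref{eq:ip}, with $k=k_i+j$, by $\rho^{\,j}\|e_{k_i}\|$ and letting $i\to\infty$, we obtain
\[
\ip{Pg_j-\rho g_{j+1}}{y-x_*}\le0 .
\]
So $\{g_j\}$ is a nonzero bounded solution of \eqref{eq:orbit}, and $\rho\in\Lambda$ by Lemma~\ref{lem:liouville}.

\smallskip\noindent
(b) An eigenvector $h$ for $\lambda$ is not in $L$, by Proposition~\ref{prop:dual}. Apply Lemma~\ref{lem:realize} with $t_k=\lambda^k$, and discard as many initial terms as desired.

\smallskip\noindent
(c) In this case $e_k=t_kh$ for large $k$. By Proposition~\ref{prop:step}(d), $d_k=-t_kQh+O(t_k^3)$ and $w_k=t_k\nu+O(t_k^3)$. Since
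\[
-\ip{\nu}{h}=\lambda\|Qh\|^2-(1-\lambda)\|Ph\|^2\le\lambda\|Qh\|^2,
\]
the right-hand side of \eqref{eq:gap} is at most $\lambda^2t_k^2\|Qh\|^2+O(t_k^3)$. This is less than $\theta^2\|d_k\|^2$ for large $k$.
\end{proof}

\begin{remark}
The condition on $C$ in (c) holds if $C$ is a polytope or $x_*\in\ri C$. In the setting of (c), the linear rates of the method of \cite{GGO} with $\theta_k\equiv\theta$ form a set lying between $\Lambda\cap(0,\theta)$ and $\Lambda$. Once $\theta$ exceeds $\sup\Lambda$, this set no longer depends on $\theta$.
\end{remark}

\section{Local convergence under transversality}\label{sec:trans}

Theorem~\ref{thm:main} neither excludes the rate $\rho=1$ nor asserts that a run converges. In this section, we deal with both points by means of the following condition.

\begin{itemize}
\item[{\bf(H2)}] $L+T=\R^n$.
\end{itemize}

The polar of the convex cone $L+T$ is $L^\perp\cap N$. Hence {\bf(H2)} is equivalent to $L^\perp\cap N=\{0\}$, and also to $c<1$. Robinson's constraint qualification, $F'(x_*)T=\R^m$, implies both {\bf(H1)} and {\bf(H2)}.

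The next lemma tests \eqref{eq:ip} on a ball contained in $C$. This device is familiar from the proof that a sequence which is Fej\'er monotone with respect to a ball has finite length, and from the analysis of the Frank-Wolfe method in \cite{BT}.

\begin{lemma}\label{lem:ball}
Assume {\bf(H2)}, and put $\beta:=(1+c)/2$ and $\gamma:=(1-c)/4$. There exist $\hat h\in L$ with $\|\hat h\|\le1$, and $r,\delta_0>0$, such that every run satisfies
\begin{equation}\label{eq:ball}
\ip{w_k}{x_*+t\hat h-x_{k+1}}+tr\|\Pi w_k\|\le\varepsilon_k,\qquad\forall t\in(0,1],
\end{equation}
and, whenever $x_k,x_{k+1}\in B(x_*,\delta_0)$,
\begin{equation}\label{eq:descent}
\|\Pi w_k\|\ge\beta\bigl(\|a_{k+1}\|-\|a_k\|\bigr)+\gamma\sigma_k .
\end{equation}
\end{lemma}
\begin{proof}
The affine space $x_*+L$ meets $\ri C$, since otherwise separation would give a nonzero vector in $L^\perp\cap N$. Moving a common point towards $x_*$, we find $\hat h\in L$ with $\|\hat h\|\le1$, and $r>0$, such that $x_*+\hat h+v\in C$ for all $v\in V\cap B(0,r)$. By convexity, $y=x_*+t(\hat h+v)\in C$. Inserting this point in \eqref{eq:ip} and maximizing over $v$ gives \eqref{eq:ball}.

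By Proposition~\ref{prop:step}(a) and (c), we can choose $\delta_0$ so that $x_k,x_{k+1}\in B(x_*,\delta_0)$ implies
\[
\|d_k-a_k\|\le\tfrac{\gamma}{2}\sigma_k,\qquad\|a_{k+1}\|\le\|w_k\|+\tfrac{\gamma}{2}\sigma_k .
\]
As $V^\perp\subset N$, we have $\|(I-\Pi)Q\|=\|Q(I-\Pi)\|\le c$. As $x_k-x_{k+1}\in V$, we have $(I-\Pi)w_k=(I-\Pi)d_k$. Using also $a_k=Qa_k$, we get
\[
\|\Pi w_k\|\ge\|w_k\|-c\|a_k\|-\tfrac{\gamma}{2}\sigma_k
=\beta\bigl(\|w_k\|-\|a_k\|\bigr)+\tfrac{3\gamma}{2}\sigma_k .
\]
The bound on $\|a_{k+1}\|$ and $\beta\le1$ now give \eqref{eq:descent}.
\end{proof}

The test \eqref{eq:ip} does not force the error to decrease from one iteration to the next. For this reason, the following proof works with the whole tail of the run.

\begin{theorem}\label{thm:linear}
The following statements hold:
\begin{itemize}
\item[(a)] under {\bf(H2)}, every admissible run has rate $\rho\in\Lambda\cup\{0\}$, so that $\rho\le c^2<1$;
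\item[(b)] if $C$ is bounded with nonempty interior and {\bf(H2)} fails, then some admissible run has rate $\rho=1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:dual}, it suffices to show that $\rho<1$. We first note that
\begin{equation}\label{eq:small}
\varepsilon_k=o(\sigma_k),\qquad Pd_k=o(\sigma_k),\qquad w_k-P_N(w_k)=o(\sigma_k).
\end{equation}
The first two relations follow from admissibility, Proposition~\ref{prop:step}(a) and $Pa_k=0$. For the third, dividing \eqref{eq:ip} by $\sigma_k$ shows that every cluster point of the bounded sequence $\{w_k/\sigma_k\}$ lies in $N$.

Take $t=1$ in \eqref{eq:ball}. Since $e_{k+1}\to0$ and $\hat h\in L$, it follows from \eqref{eq:small} that
\[
r\|\Pi w_k\|\le-\ip{\hat h}{w_k}+o(\sigma_k)=\ip{\hat h}{e_{k+1}-e_k}+o(\sigma_k).
\]
Together with \eqref{eq:descent}, this gives, for large $k$,
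\[
\tfrac{\gamma}{2}\sigma_k\le\beta\bigl(\|a_k\|-\|a_{k+1}\|\bigr)+r^{-1}\ip{\hat h}{e_{k+1}-e_k}.
\]
The right-hand side telescopes, and $a_k=O(\|e_k\|)$. Hence there is $M\ge1$ such that, for large $k$,
\begin{equation}\label{eq:tail}
S_k:=\sum_{j\ge k}\sigma_j\le M\|e_k\| .
\end{equation}

We next bound $\|e_k\|$ by $\sigma_k$. Let $\nu_k:=\sum_{j\ge k}P_N(w_j)$. Then $\nu_k\in N$ and $\|\nu_k\|\le M\|e_k\|$. From $e_k=\sum_{j\ge k}(w_j-d_j)$, \eqref{eq:small} and \eqref{eq:tail}, we obtain $Pe_k=P\nu_k+o(\|e_k\|)$. As $e_k\in T$,
\[
0\ge\ip{\nu_k}{e_k}=\ip{P\nu_k}{Pe_k}+\ip{\nu_k}{Qe_k}
\ge\|Pe_k\|^2-M\|e_k\|\|Qe_k\|-o(\|e_k\|^2).
\]
Adding $\|Qe_k\|^2\le\|e_k\|\|Qe_k\|$ and dividing by $\|e_k\|$, we find $\|e_k\|\le(M+1)\|Qe_k\|+o(\|e_k\|)$. By Proposition~\ref{prop:step}(b), it follows that
\[
\|e_k\|\le(M+2)\|a_k\|\le(M+2)\sigma_k
\]
for large $k$. In view of \eqref{eq:tail}, we conclude that
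\[
S_{k+1}=S_k-\sigma_k\le\Bigl(1-\frac{1}{M(M+2)}\Bigr)S_k,\qquad\|e_k\|\le(M+2)S_k ,
\]
and therefore $\rho<1$.

\smallskip\noindent
(b) We use a classical fact about convex cones (cf.\ \cite{Gad}), and include its proof. Work in the space $L^\perp$. There, the convex cone $K:=QT$ has nonempty interior. Since {\bf(H2)} fails, $K\ne L^\perp$, so $0$ is not an interior point. The interior of $K$ meets the dual cone $K^*$. Indeed, otherwise there would be $v\ne0$ with $\ip{v}{\cdot}$ nonnegative on $K$ and nonpositive on $K^*$, whence $v\in K^*$ and $\|v\|^2\le0$.

Thus there is $h\in T$ with $0\ne Qh\in K^*$. For every $h'\in T$, we have $\ip{Qh}{h'}=\ip{Qh}{Qh'}\ge0$. Hence $Ph-h=-Qh\in N$. Now apply Lemma~\ref{lem:realize} with $\lambda=1$ and $t_k=1/(k+1)$.
\end{proof}

Combining this theorem with Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:dual}, we obtain the exact worst case on each given problem.

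\begin{corollary}
Assume {\bf(H2)} and let $C$ be bounded. All admissible runs converge R-superlinearly if and only if $\Lambda=\emptyset$. Otherwise, the largest rate of an admissible run is $\max\Lambda$.
\end{corollary}

It remains to show that runs started near $x_*$ do converge.

\begin{theorem}\label{thm:local}
Assume {\bf(H2)}, and let $\delta>0$. There exist $\kappa,r_0>0$ such that every run with $x_0\in B(x_*,r_0)\cap C$ and
\begin{equation}\label{eq:tol}
\varepsilon_k\le\|d_k\|^2+\kappa\|d_k\|,\qquad\forall k\ge0,
\end{equation}
stays in $B(x_*,\delta)$, has finite length, and converges to some $\bar x\in C^*$. If, moreover, $\varepsilon_k=o(\|d_k\|)$, then its rate belongs to $\Lambda(\bar x)\cup\{0\}$ and is less than $\min\{1,c^2+\delta\}$.
\end{theorem}
\begin{proof}
For $t\in(0,1]$, put $\kappa:=tr\gamma/4$, $s:=x_*+t\hat h$, $z_k:=x_k+d_k$ and
\[
\Phi_k:=\|x_k-s\|^2+\|a_k\|^2+2tr\beta\|a_k\| .
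\]
We claim that, if $t$ is small enough, then along every run satisfying \eqref{eq:tol},
\begin{equation}\label{eq:claim}
\Phi_k\le4t^2\quad\Longrightarrow\quad\Phi_{k+1}\le\Phi_k-tr\gamma\sigma_k .
\end{equation}
In proving the claim, $O(\cdot)$ and $o(\cdot)$ refer to $t\downarrow0$, uniformly over all such runs and all $k$ with $\Phi_k\le4t^2$.

Since $2\ip{w_k}{s-x_{k+1}}=\|x_{k+1}-s\|^2+\|w_k\|^2-\|z_k-s\|^2$, it follows from \eqref{eq:ball} and \eqref{eq:tol} that
\begin{multline}\label{eq:fejer}
\|x_{k+1}-s\|^2+\|w_k\|^2+2tr\|\Pi w_k\|\le\|z_k-s\|^2+2\varepsilon_k\\
\le\|x_k-s\|^2+\|d_k\|^2+2\kappa\|d_k\|+2\ip{d_k}{z_k-s}.
\end{multline}
If $\Phi_k\le4t^2$, then $\|e_k\|\le3t$, so $a_k$ and $d_k$ are $O(t)$. By \eqref{eq:fejer}, $e_{k+1}$ and $w_k$ are $O(t)$ as well. Thus \eqref{eq:descent} applies for small $t$, and Proposition~\ref{prop:step} gives
\begin{gather*}
\|d_k\|^2+2\kappa\|d_k\|=\|a_k\|^2+2\kappa\|a_k\|+o(t)\sigma_k,\\
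\|a_{k+1}\|^2\le\|w_k\|^2+o(t)\sigma_k,\qquad Q(z_k-s)=Qe_k+Qd_k=o(t).
\end{gather*}
The last relation implies $\ip{d_k}{z_k-s}=\ip{a_k}{Q(z_k-s)}+o(t)\sigma_k=o(t)\sigma_k$. Inserting these estimates and \eqref{eq:descent} into \eqref{eq:fejer}, we arrive at
\[
\Phi_{k+1}\le\Phi_k-2tr\gamma\sigma_k+2\kappa\|a_k\|+o(t)\sigma_k
\le\Phi_k-\bigl(\tfrac32tr\gamma-o(t)\bigr)\sigma_k ,
\]
which proves \eqref{eq:claim}.

The normal cone mapping of $C$ has closed graph, and the projector $F'(x)^\dagger F'(x)$ is continuous near $x_*$. Hence $c(\cdot)$ is upper semicontinuous on $C^*$ at $x_*$. We may therefore fix $t\le\delta/3$ so small that \eqref{eq:claim} holds and, for $x\in B(x_*,3t)\cap C$, the equation $a(x)=0$ implies that $x\in C^*$, that {\bf(H1)} holds at $x$, and that $c(x)^2<\min\{1,c^2+\delta\}$.

As $x_0\to x_*$, we have $\Phi_0\to t^2\|\hat h\|^2\le t^2$. Choose $r_0$ so that $\Phi_0\le4t^2$ for $x_0\in B(x_*,r_0)\cap C$. By \eqref{eq:claim} and induction, $\|e_k\|\le3t$ for all $k$, and $\sum_k\sigma_k<\infty$. Since $\|x_{k+1}-x_k\|\le\|d_k\|+\|w_k\|\le2\sigma_k$ for small $t$, the run has finite length. Its limit $\bar x$ satisfies $a(\bar x)=0$, so $\bar x\in C^*$. The last assertion is Theorem~\ref{thm:linear}(a), applied at $\bar x$.
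\end{proof}

\begin{remark}
(i) Both conclusions of Theorem~\ref{thm:local} apply to the standard rule with $\theta_k\le1$, and to $\varepsilon_k=\kappa_k\|d_k\|$ with $\kappa\ge\kappa_k\to0$.

(ii) The error bound of \cite{GGO} places the zeros of $F$ near $x_*$ inside $C$, so that $L\subset T$ under {\bf(H1)}. If $x_*$ is a boundary point of a convex body, then {\bf(H2)} fails. The vector $Qh$ from the proof of Theorem~\ref{thm:linear}(b) then lies in $T$ and is an eigenvector for every $\lambda$, so $\Lambda=(0,1)$. In that setting the geometry excludes no rate, which explains why the forcing parameter has to control it.
\end{remark}

\section{Structure of the spectrum}\label{sec:structure}

We now turn to the shape of $\Lambda$, beginning with some cases in which it is simple.

\begin{proposition}\label{prop:cases}
The following statements hold:
\begin{itemize}
\item[(a)] if $x_*\in\ri C$, then $\Lambda$ consists of the eigenvalues in $(0,1)$ of the operator $(I-\Pi)Q$ on $V^\perp$, and so has at most $n-\dim V$ elements;
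\item[(b)] if $N$ is a ray and {\bf(H2)} holds, then $\Lambda=(0,c^2]$;
\item[(c)] if $PT\subset T$ and {\bf(H2)} holds, then $\Lambda=\emptyset$;
\item[(d)] if $F'(x_*)$ has rank at most one, then $\Lambda$ is an interval, possibly empty or a single point.
\end{itemize}
\end{proposition}
\begin{proof}
In (a), $N=V^\perp$, and \eqref{eq:dual} reads $(I-\Pi)Q\nu=\lambda\nu$. In (b), it reads $c^2\ge\lambda$. In (c), an eigenvector would satisfy $0\ge\ip{Ph-\lambda h}{Ph}=(1-\lambda)\|Ph\|^2$, and then $-h\in L^\perp\cap N=\{0\}$.

In (d), rank zero gives $c=0$ and $\Lambda=\emptyset$. Otherwise, let the unit vector $b$ span $L^\perp$. If $\nu\in N\setminus\{0\}$ satisfies \eqref{eq:dual}, then $\ip{b}{\nu}\ne0$, and a positive rescaling gives $\ip{b}{\nu}=\pm\lambda$. With this normalization, \eqref{eq:dual} is equivalent to $\nu\in\pm b+T$. Hence $\Lambda=(0,1)\cap(I_+\cup I_-)$, where
\[
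I_\pm:=\{\pm\ip{b}{\nu}:\nu\in D_\pm\},\qquad D_\pm:=N\cap(\pm b+T).
\]
The sets $D_\pm$ are convex, so $I_\pm$ are intervals. If both are nonempty, then $D_++D_-\subset N\cap T=\{0\}$, whence $D_-=-D_+$ and $I_-=I_+$.
\end{proof}

With two equations, no restriction survives beyond those in Proposition~\ref{prop:dual}. A phenomenon of the same flavor is known for the critical angles of a convex cone \cite{IS}.

\begin{theorem}\label{thm:universal}
A set $E\subset(0,1)$ is the spectrum of some problem \eqref{eq:prob} at a solution satisfying {\bf(H1)} and {\bf(H2)} if and only if $E\cup\{0\}$ is compact. In that case, one can take $F:\R^5\to\R^2$ linear, $C$ compact with nonempty interior and $x_*=0$, with the following property. For every $\theta>\max(E\cup\{0\})$, the nonzero rates of the runs that converge to $x_*$ and obey \eqref{eq:standard} with $\theta_k\equiv\theta$ are exactly the elements of $E$.
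\end{theorem}
\begin{proof}
Necessity follows from Proposition~\ref{prop:dual} and $c<1$. For sufficiency, write points of $\R^5$ as $(u,v)\in\R^3\times\R^2$ and let $F(u,v):=v$. For $\nu=(u,v)$ and $\nu'=(u',v')$, define the symmetric bilinear form
\[
B_\tau(\nu,\nu'):=\ip{v}{v'}-\tau\ip{u}{u'} .
\]
If $\tau=\lambda/(1-\lambda)$, then $\ip{Q\nu-\lambda\nu}{\nu'}=(1-\lambda)B_\tau(\nu,\nu')$. The set
\[
E':=\{\lambda/(1-\lambda):\lambda\in E\cup\{0\}\}
\]
is compact, say $E'\subset[0,M]$. Fix $R\ge1$ with $R^2\ge M(1+M^2)$, and put $f(s):=2(s^3+1/s)$. We will generate the normal cone by two families of vectors,
\begin{align*}
p(t)&:=\bigl((1,\,t,\,0),\ R\,(1,\,t^2)\bigr), && t\in E',\\
q(s)&:=\bigl((2s,\,-2,\,f(s)),\ R^{-1}(s^2,\,-1)\bigr), && s>0 .
\end{align*}
The first family supplies the eigenvalues, and the second excludes all other numbers.

As $s\to0$ or $s\to\infty$, the vector $q(s)/f(s)$ tends to $b:=((0,0,1),(0,0))$. Hence
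\[
G:=\{p(t):t\in E'\}\cup\{q(s)/f(s):s>0\}\cup\{b\}
\]
is compact. The linear function $u_1+u_3$ is at least $1$ on $G$ and vanishes on $L^\perp=\{0\}\times\R^2$. Therefore the convex cone $N$ generated by $G$ is closed and pointed, and $L^\perp\cap N=\{0\}$. Let $T$ be its polar and $C:=T\cap B(0,1)$. Then $C$ is compact with nonempty interior, its tangent and normal cones at $x_*=0$ are $T$ and $N$, and {\bf(H1)} and {\bf(H2)} hold.

For $t,t'\in E'$ and $s,s'>0$, direct computation gives
\begin{align*}
B_\tau(p(t),q(s))&=(s-t)(s+t-2\tau),\\
B_t(p(t),p(t'))&=R^2(1+t^2t'^2)-t(1+tt')\ge0,\\
B_s(q(s),q(s'))&=R^{-2}(1+s^2s'^2)-4s(1+ss')-sf(s)f(s')<0 .
\end{align*}
The last inequality uses $sf(s)\ge1+s^2$ and $f(s')\ge1+s'^2$. We also have $B_t(p(t),b)=0$ and $B_s(q(s),b)=-sf(s)<0$.

Let $\lambda\in(0,1)$ and $\tau=\lambda/(1-\lambda)$. If $\lambda\in E$, then $\tau\in E'$ and $B_\tau(p(\tau),q(s))=(s-\tau)^2\ge0$. So $B_\tau(p(\tau),\cdot)$ is nonnegative on $G$, and $\nu=p(\tau)$ satisfies \eqref{eq:dual}. If $\lambda\notin E$, then $B_\tau(p(t),q(\tau))=-(\tau-t)^2<0$ for all $t\in E'$. So $B_\tau(\cdot,q(\tau))$ is negative on $G$, and every $\nu\in N\setminus\{0\}$ violates \eqref{eq:dual} at $\nu'=q(\tau)$. By Proposition~\ref{prop:dual}, $\Lambda=E$. The statement about the standard rule follows from Remark~\ref{rem:adm}(i), Theorem~\ref{thm:linear}(a) and Theorem~\ref{thm:main}(c).
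\end{proof}

\section{Examples}\label{sec:examples}

We illustrate the results on the two kinds of feasible sets tested in \cite{GGO}.

\subsection{A box-constrained equation}

This example shows that, in Theorem~\ref{thm:linear}(a) and in the last part of Theorem~\ref{thm:local}, the condition $\varepsilon_k=o(\|d_k\|)$ cannot be replaced by $\varepsilon_k\le\kappa\|d_k\|$, however small $\kappa>0$ is.

Let $C=[0,1]\times[-1,1]$ and $F(\xi_1,\xi_2)=\xi_2-\xi_1$. Conditions {\bf(H1)} and {\bf(H2)} hold at the origin and at all interior solutions. By Proposition~\ref{prop:cases}, the spectrum is $(0,1/2]$ at the origin and is empty at interior solutions. For $t\in(0,1/4]$, define
\[
t_k:=\frac{t}{(k+1)^2},\quad\tau_k:=\frac{t_k}{2+t_k^2},\quad s_k:=\sum_{j<k}\tau_j<t,\quad x_k:=(s_k+t_k,\,s_k)\in C.
\]
Then $F(x_k)=-t_k$, $d_k=(-\tau_k,\tau_k)$ and $\|d_k\|\ge t_k/2$. Moreover, $w_k=(-\omega_k,0)$, where
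\[
\omega_k=t_{k+1}-\frac{t_k^3}{2+t_k^2}\in[0,t_k].
\]
Consequently, for every $y\in C$,
\[
\ip{w_k}{y-x_{k+1}}\le\omega_k(s_{k+1}+t_{k+1})\le2t\,t_k\le4t\|d_k\| .
\]
So, for $t\le\kappa/4$, this is a run with $\varepsilon_k=\kappa\|d_k\|$ that starts at distance $t$ from the origin. It converges to an interior solution, and its rate is $1$ because $|F(x_k)|=t/(k+1)^2$.

\subsection{Equations over the spectrahedron}

In the space of symmetric $n\times n$ matrices with the trace inner product, let $C=\{X:\tr X=1,\ X\succeq0\}$. As in \cite[Subsection~4.2]{GGO}, let $F(X)=0$ prescribe the values of some entries of $X$. Suppose that exactly $p$ of them are diagonal, with $0<p<n$.

At a positive definite solution, $N=V^\perp$ is spanned by the identity matrix $I$, and $QI$ is a diagonal matrix with $p$ ones and $n-p$ zeros. Hence $c^2=p/n$, and Proposition~\ref{prop:cases}(a) gives
\[
\Lambda=\{p/n\}.
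\]
Thus every run that obeys the standard rule with bounded $\{\theta_k\}$ and converges to such a solution has rate $p/n$ or $0$. Lowering the forcing parameter cannot produce a better linear rate.

The experiment mentioned in the introduction has $n=1000$, and its common ratio $0.004=4/1000$ is of this form. Since \cite{GGO} reports neither $p$ nor the limit points, we do not claim that our hypotheses hold for that instance.

\section{Final remarks}\label{sec:final}

We have identified the linear rates of the LMM-IP with the eigenvalues of a conic problem that depends only on the kernel of the Jacobian and the tangent cone at the limit point. Under transversality, tolerances $\varepsilon_k=o(\|d_k\|)$ keep the rate within the classical bound for exact projections, and this order of tolerance cannot be relaxed. The spectrum is finite in the relative interior of $C$ and is an interval for a single equation, but in general it can be any set whose union with $\{0\}$ is a compact subset of $[0,1)$.

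Two matters are not settled here. We have not determined exactly which part of $\Lambda$ is reached under the standard rule with a prescribed small $\theta$. Also, the runs that attain a given eigenvalue use the full freedom of \eqref{eq:ip}, and a particular inner solver may select only some of them.

\end{document}
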